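# Proper Learnability of Determinate Logic Programs over Finite Background Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Džeroski, Muggleton and Russell stated that nonrecursive, function-free, determinate programs with $k$ clauses and bounded variable depth are polynomially learnable under simple distributions, by an algorithm that outputs $k$ clauses. We show that, unless $NP\subseteq P/poly$, no such algorithm exists, even for two clauses of depth zero over three ground facts. Under the same assumption we then determine, for every fixed finite set of ground facts and every fixed depth, whether their statement holds for all $k$. The answer is a decidable condition that we call *sensitivity*. Over sensitive background knowledge, $k$-clause programs are learnable by $k$-clause programs under the universal distribution, without queries. Over any other background knowledge there is a $k$ for which they cannot be learned with any constant number of clauses, even with membership queries.

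## 1 Introduction

A standard way to prove that a class of logic programs is learnable is to turn literals into Boolean features and call a propositional learner. In [Džeroski et al. 1992], this method turns a $k$-clause determinate definition of bounded depth into a monotone $k$-term DNF formula. Such formulæ are learnable by formulæ of the same kind when examples come from the universal distribution [Li and Vitányi 1991]. Theorem 2 of Džeroski et al. concludes that $k$-clause definitions are learnable under simple distributions.

The force of that theorem lies in the form of its output, which is again a $k$-clause definition. Learning of this kind is called *proper*. If arbitrary hypotheses are allowed, the same features give a learner for every distribution, by way of $k$-CNF [Valiant 1984]. This paper concerns the proper statement, and does not affect the improper one or the transformation itself.

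The argument has a gap: the universal distribution on examples need not induce the universal distribution on feature vectors. Background knowledge makes features depend on one another, and the vectors that the propositional learner needs may belong to no example. We show that the gap cannot be closed unless $NP\subseteq P/poly$.

We then ask how much of the theorem can be recovered, and answer this for every fixed finite set of ground facts. Call the background knowledge *sensitive* if it has an idempotent polymorphism through which every failure of a feature survives in at least two argument positions. Sensitivity gives a proper learner for every fixed $k$. Without it, and unless $NP\subseteq P/poly$, there is a $k$ for which neither membership queries nor any constant number of extra clauses help.

Sensitivity is strictly weaker than having a Mal'tsev polymorphism, and it is not determined by the polymorphisms alone. Adding a predicate that is already definable by one clause can destroy it.

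Section 2 fixes the setting and reviews earlier results. Section 3 presents the three-fact example, and section 4 the learning algorithm. The theorems are proved in section 5 and applied to particular background knowledge in section 6. Section 7 lists open questions, and the appendix proves three routine lemmas.

## 2 Learning over finite background knowledge

Throughout, $\mathcal B$ is a fixed finite set of ground facts over a finite set $D$ of at least two constants. Its predicates have arity at most $j$. The target predicate $p$ has arity $n$, which is the growing parameter, and an example is a tuple in $D^n$. Clauses are definite and nonrecursive, and contain no constants or function symbols. Head variables may be repeated. We write $[h]=\{1,\dots,h\}$.

**Definition 1 (Determinate definitions).** A variable of a body literal is *old* if it occurs in the head or in an earlier literal, and *new* otherwise. A clause is *determinate* if, for each body literal, every assignment to the old variables extends in at most one way to a fact of $\mathcal B$. Head variables have depth 0. A new variable has depth one more than the deepest old variable of its literal, or depth 1 if there is none. The class $\mathcal C(\mathcal B,i,k)$ consists of the definitions with at most $k$ determinate clauses of depth at most $i$.

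Our proofs are unchanged if "at most one" is replaced by "exactly one".

**Definition 2 (Learnability).** Let $\mathbf m$ be the universal enumerable semimeasure on $D^*$, and let $\mathbf m_n$ be $\mathbf m$ conditioned on $D^n$. A class $\mathcal C$ is *learnable by* $\mathcal H$ if there is an algorithm with the following property. Given examples drawn from $\mathbf m_n$ and labelled by a target in $\mathcal C$, it runs in time polynomial in $n,1/\epsilon,1/\delta$. With probability at least $1-\delta$ it outputs a member of $\mathcal H$ whose error under $\mathbf m_n$ is at most $\epsilon$. If $\mathcal H=\mathcal C$, the class is *properly learnable*.

This is the setting of learning under simple distributions: one samples from $\mathbf m$, which dominates every simple distribution [Li and Vitányi 1991].

**Definition 3 (Features).** Fix $i$, and put $J=\max(2,j^{i+1})$. Let $\Gamma$ be the finite set of relations of arity at most $J$ that are defined by one determinate clause of depth at most $i$. A *feature* $\varphi$ applies a relation of $\Gamma$ to a tuple of coordinates, called its *scope*. We write $x[\varphi]$ for the entries of $x$ on the scope.

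The set $\Gamma$ contains equality and the predicates of $\mathcal B$. The number of features is $N\le|\Gamma|n^J$. The next lemma is a form of the transformation of [Džeroski et al. 1992].

**Lemma 1.** *A subset of $D^n$ is defined by one determinate clause of depth at most $i$ if and only if it is defined by a conjunction of features. The clause can be obtained from the conjunction in polynomial time.*

**Proof:** For each body literal, form the subclause consisting of that literal and, recursively, the literals that introduce its old variables. It mentions at most $J$ head variables, and so defines a feature. By determinacy and induction along the body, solutions of these subclauses agree on shared variables. The clause is therefore the conjunction of these features and of the equalities imposed by its head.

Conversely, take a clause for each feature and rename the new variables apart. Concatenate the bodies, and identify head variables as required. These steps preserve determinacy and depth. □

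**Definition 4 (Polymorphisms).** Operations on $D$ act on tuples coordinatewise. A *polymorphism* is an operation $f:D^L\to D$ that preserves every relation of $\mathcal B$. It is *idempotent* if $f(a,\dots,a)=a$ for all $a$. A set of tuples is *invariant* if it is closed under all idempotent polymorphisms. We write $\langle G\rangle$ for the least invariant set containing $G$. A *fibre* of a set $V$ over a set $I$ of coordinates consists of the members of $V$ with given values on $I$.

The members of $\langle G\rangle$ are the values of idempotent polymorphisms on members of $G$. Every polymorphism preserves every relation defined by a clause. By idempotence, fibres of invariant sets are invariant.

**Definition 5 (Sensitivity).** Consider a triple $(R,v,w)$, where $R\in\Gamma$, the tuples $v,w$ have the arity of $R$, and $w\notin R$. Position $s$ of an operation $f$ *detects* the triple if
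$$f(v,\dots,v,w,v,\dots,v)\notin R,$$
where $w$ stands in position $s$. The triple is a *violation* if $v\in R$. We call $\mathcal B$ *$i$-sensitive* if it has an idempotent polymorphism that detects every violation in at least two positions. The positions may depend on the violation.

A projection detects every violation in one position, so the content of the definition lies in the second.

We can now describe the closest earlier results. The negative results of [Kietz 1993], [Cohen 1993] and [Cohen 1995] leave the class of Džeroski et al., by allowing growing depth, indeterminacy or recursion. Ours hold inside it.

Learning 2-term DNF is NP-hard with two terms [Pitt and Valiant 1988], and with any constant number of terms [Alekhnovich et al. 2008, Khot and Saket 2008]. Those reductions choose the distribution, and the hardness disappears with membership queries [Angluin 1987]. The hardness result of [Feldman 2009] survives membership queries, but needs an unbounded number of terms.

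Polymorphisms have been used to classify the learnability of a single conjunctive formula with unrestricted existential quantification [Idziak et al. 2010, Chen and Valeriote 2019]. Related Boolean classifications are collected in [ten Cate 2026]. In our setting one clause is always learnable, and the difficulty comes from the union.

## 3 Example

Let $\mathcal B_0$ consist of the facts
$$q(0,0).\qquad q(0,1).\qquad q(1,0).$$
Identify an example with the set of its coordinates that equal 1. Given a graph $G$ on $[n]$, let $U_G$ consist of the empty set, the singletons and the edges of $G$.

Suppose that the edges of $G$ can be divided into triangle-free sets $E_1$ and $E_2$. For $c=1,2$, take the clause
$$p(X_1,\dots,X_n)\leftarrow\bigwedge_{u\ne v,\ \{u,v\}\notin E_c}q(X_u,X_v).$$
It covers the cliques of $([n],E_c)$, which are the empty set, the singletons and the edges in $E_c$. The two clauses therefore define $U_G$, whichever division was used.

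Conversely, suppose that two clauses agree with $U_G$ on all sets of size at most three. Assign each edge to a clause that covers it. Ternary majority is a polymorphism of $\mathcal B_0$, and the majority of the three edges of a triangle is the triangle itself, a negative example. So neither clause is assigned all three edges of a triangle.

Thus the positive examples can be listed from $G$ alone, while a two-clause definition of them divides $G$ into two triangle-free graphs. Deciding whether such a division exists is NP-complete, by a result of Burr [Garey and Johnson 1979, problem GT6].

The example also shows where the propositional argument stops. The monotone DNF learner relies on seeing the labels of arbitrary feature vectors with few zeros. But no example falsifies $q(X_1,X_2)$ and $q(X_3,X_4)$ without also falsifying $q(X_1,X_3)$.

## 4 Regrouping positive examples

In this section $\mathcal B$ is $i$-sensitive. We first show that, when an invariant set is covered by $k$ clauses, a bounded number of coordinates suffices to choose a covering clause for each of its members. This plays the part of the coset covering lemma of [Neumann 1954].

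**Lemma 2.** *For any triples $(R_c,v_c,w_c)$, $c\in[h]$, as in Definition 5, there is an idempotent polymorphism $f(y_0,y_1,\dots,y_h)$ whose position $c$ detects the $c$-th triple, for every $c\in[h]$. The triples need not be distinct, and need not be violations.*

**Proof:** Let $g$ witness sensitivity. Suppose that an idempotent polymorphism $f$ detects every violation in at least $s$ positions. Consider $g(f(\bar y_1),\dots,f(\bar y_L))$, with disjoint lists of variables. Given a violation $(R,v,w)$, each of $s$ positions of $f$ turns $w$ into some $w'\notin R$, while the other copies of $f$ return $v$. Two positions of $g$ detect $(R,v,w')$. So the composition detects every violation in at least $2s$ positions.

Repeat until there are at least $h$ positions for every violation. Choose distinct detecting positions for those of the given triples that are violations, and name them $y_c$ accordingly. Identify all other variables with $y_0$. If $v_c\notin R_c$, add $y_c$ as a dummy variable. It detects its triple by idempotence. □

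**Lemma 3.** *For every $k$ there is a constant $d$, independent of $n$, with the following property. Let $C_1,\dots,C_k\subseteq D^n$ be conjunctions of features, and let $V\subseteq C_1\cup\dots\cup C_k$ be invariant. Then there is a set $I$ of at most $d$ coordinates such that each fibre of $V$ over $I$ lies in a single $C_c$.*

**Proof:** A *ladder* of length $L$ in $V$ consists of a point $o\in V$ and, for each round $s\in[L]$ and each $c\in[k]$, a feature $\varphi_{s,c}$ of $C_c$ and a point $x_{s,c}\in V$. We require that

- $x_{s,c}$ falsifies $\varphi_{s,c}$;
- $x_{s,c}$ agrees with $o$ on the scopes of all features of rounds before $s$.

*Claim.* There is a number $L(k)$ such that every invariant set with a ladder of length $L(k)$ has a point outside $C_1\cup\dots\cup C_k$.

We may take $L(1)=1$. For $k>1$, put $L'=L(k-1)$. By the pigeonhole principle and Ramsey's theorem for pairs, a sufficiently long ladder contains one of length $2L'+2$ in which the following depend only on $c$:

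- the relation $R_c$ of $\varphi_{s,c}$;
- the tuple $w_c=x_{s,c}[\varphi_{s,c}]$;
- the tuple $v_c=x_{s,k}[\varphi_{s',c}]$, for $s<s'$.

By Lemma 2, choose $f$ whose position $c$ detects $(R_c,v_c,w_c)$ for each $c<k$, and whose position $k$ detects $(R_k,o[\varphi_{1,k}],w_k)$. Put
$$g(y_1,\dots,y_{k-1})=f(x_{2,k},y_1,\dots,y_{k-1},x_{1,k}),\qquad o'=g(o,\dots,o).$$
For $s\in[L']$ and $c<k$, let $\varphi'_{s,c}=\varphi_{2s+2,c}$. Let $x'_{s,c}$ be the value of $g$ when $y_c=x_{2s+2,c}$ and all its other arguments are $x_{2s+1,k}$. These points have three properties.

1. On the scope of $\varphi_{1,k}$, every argument of $f$ except the last agrees with $o$. So $o'$ and all the $x'_{s,c}$ lie in one fibre $V'$ over this scope, and $\varphi_{1,k}$ is false on $V'$.
2. On the scope of $\varphi'_{s,c}$, the arguments that produce $x'_{s,c}$ equal $w_c$ in position $c$ and $v_c$ elsewhere. So $x'_{s,c}$ falsifies $\varphi'_{s,c}$.
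3. On the scopes of the old rounds up to $2s$, both $x_{2s+1,k}$ and $x_{2s+2,c}$ agree with $o$. So $x'_{s,c}$ agrees with $o'$ on the scopes of all earlier new rounds.

Hence the invariant set $V'$ has a ladder of length $L'$ for $C_1,\dots,C_{k-1}$, and it is disjoint from $C_k$. The claim follows by induction.

Now let the *cost* of a subset of $V$ be the least size of a set $I$ that works for it. For $L=L(k)$, put
$$d_0=0,\qquad d_{s+1}=kJ+|D|^{kJ}d_s,\qquad d=d_L.$$
A set of cost greater than $d_{s+1}$ lies in no single $C_c$. For each $c$, choose a point of the set and a feature of $C_c$ that is false at that point. The $k$ scopes contain at most $kJ$ coordinates. Some fibre over them has cost greater than $d_s$. Otherwise these coordinates, together with those needed for each fibre, would give cost at most $d_{s+1}$.

If $V$ had cost greater than $d$, we could repeat this step $L$ times, passing to that fibre each time. Taking $o$ in the last fibre would give a ladder of length $L$. By the claim, $V$ would not be covered. □

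Let the target be $U=C_1\cup\dots\cup C_k$, with clauses repeated if necessary. (A target with no clauses has no positive examples, and the algorithm below returns it.) Call a set $G$ of positive examples *safe* if $\langle G\rangle\subseteq U$. Every subset of a single $C_c$ is safe. Put $\rho=|D|^{kJ}$.

**Lemma 4.** *A set $G$ is safe if and only if $f(x_1,\dots,x_L)\in U$ for all idempotent polymorphisms $f$ of arity $L\le\rho$ and all distinct $x_1,\dots,x_L\in G$.*

**Proof:** Suppose that an idempotent polymorphism maps members of $G$ to a point $x\notin U$. Choose one feature of each $C_c$ that is false at $x$. On the union of their scopes, the arguments show at most $\rho$ patterns. Replace all arguments with the same pattern by one representative. The new value falsifies the same features, and it is the value of an idempotent polymorphism of arity at most $\rho$ on distinct members of $G$. The converse is immediate. □

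A *regrouping* of at most $k+1$ sets is obtained as follows. Choose at most $(k+1)d$ coordinates, split each set into its fibres over them, and distribute the pieces among $k$ new sets. The number of pieces is bounded, so there are polynomially many regroupings. The *least clause* of a nonempty set is the conjunction of all features that are true throughout it.

The algorithm adds one example at a time and repairs its partition, in the manner of iterative compression [Reed et al. 2004].

**Algorithm 1**

1. Query the label of $f(x_1,\dots,x_L)$ for every idempotent polymorphism $f$ of arity $L\le\rho$ and all distinct positive examples $x_1,\dots,x_L$.
2. Set $G_1=\dots=G_k=\emptyset$.
3. For each positive example $x$, find a regrouping of $G_1,\dots,G_k,\{x\}$ into $k$ safe sets, and call these $G_1,\dots,G_k$.
4. Find a regrouping of $G_1,\dots,G_k$ such that the least clauses of its nonempty sets cover no negative example. Output these clauses.

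## 5 Results

**Theorem 1.** *Unless $NP\subseteq P/poly$, the class $\mathcal C(\mathcal B_0,i,2)$ is not properly learnable for any $i\ge0$, even with membership and existential queries about the target.*

**Proof:** Given a graph $G$, run the supposed learner for its allotted time with $\delta=1/2$. Label its examples and answer its queries from the explicit list $U_G$ of section 3. By Lemma A1(a), we can choose an inverse-polynomial $\epsilon$ smaller than the probability of every set of size at most three.

Accept if the output has at most two clauses and is correct on all those sets. By section 3, a graph with a triangle-free division is accepted with probability at least $1/2$, and no other graph is ever accepted. Now apply Lemma A2. □

The proof applies to any sampling distribution that gives these sets inverse-polynomial probability, including the polynomial-time version of $\mathbf m$.

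It also applies to the proper form of Theorem 3 of Džeroski et al., which concerns recursive definitions of bounded arity, if the background knowledge is allowed to grow. Treat each bit string as one constant, make $p$ unary, and replace $q(X_u,X_v)$ by a unary literal $q_{uv}(X)$. A clause with $p(X)$ in its body derives nothing new, and literals on other variables do not depend on $X$. So each clause contributes either nothing or the set defined by its literals $q_{uv}(X)$, and the reduction can try both possibilities.

**Theorem 2.** *If $\mathcal B$ is $i$-sensitive, then $\mathcal C(\mathcal B,i,k)$ is properly learnable without queries, for every fixed $k$. With membership queries it is properly PAC-learnable under every distribution.*

**Proof:** Take at most $k+1$ safe sets. Apply Lemma 3 to the invariant set generated by each, and take the union of the resulting sets of coordinates. Each fibre over this union lies in one target clause. So some regrouping has its $c$-th set inside $C_c$, for every $c$. Its sets are safe, and their least clauses lie inside $U$.

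The searches in steps 3 and 4 therefore succeed. By Lemma 4, safety can be tested from the answers in step 1. Thus Algorithm 1 finds a consistent $k$-clause definition in polynomial time.

There are at most $(2^N+1)^k$ concepts. Hence $m=\lceil(k(N+1)+\ln(3/\delta))/\epsilon\rceil$ examples give error at most $\epsilon$ with probability at least $1-\delta/3$, under any distribution [Blumer et al. 1987]. This proves the second assertion.

It remains to remove the queries under $\mathbf m_n$. A queried point may have exponentially small probability, so we predict its label instead of waiting to see it. We use the $k$-CNF method of [Valiant 1984].

Draw a second, independent sample. Put $x$ in the set $W$ if every $k$-tuple of features that are all false at $x$ is also entirely false at some positive example of the second sample. A point outside $U$ falsifies one feature of each clause, and no positive example falsifies all of these. So $W\subseteq U$.

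For each $k$-tuple of features, consider the set of members of $U$ that falsify all of them. A sample of size $\lceil(N^k/\eta)\ln(3N^k/\delta)\rceil$ meets every such set of measure at least $\eta/N^k$, except with probability $\delta/3$. Every point of $U\setminus W$ lies in such a set that was missed. So, with probability at least $1-\delta/3$, we have $\mathbf m_n(U\setminus W)\le\eta$.

Every query applies one of finitely many operations to the examples in at most $\rho$ distinct places of the first sample. Let $\kappa$ be the number of choices of operation and places, which is polynomial. By Lemma A1(b), each choice yields a point whose distribution is at most $\lambda\mathbf m_n$, where $\lambda=O(n^{2\rho})$. Take $\eta=\delta/(3\kappa\lambda)$. Then $W$ answers every query correctly, except with a further probability of at most $\delta/3$. □

For the lower bound we need a finite witness to the failure of sensitivity. Given violations $(R_c,v_c,w_c)$, $c\in[h]$, and a set $S\subseteq[h]$, let $z_S$ be the tuple of $h$ blocks whose $c$-th block is $w_c$ if $c\in S$, and $v_c$ otherwise. Call a tuple of blocks *bad* if its $c$-th block lies outside $R_c$ for every $c$. The violations form an *obstruction* if $h\ge2$ and $\langle z_S:S\subsetneq[h]\rangle$ contains no bad tuple.

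**Lemma 5.** *If $\mathcal B$ is not $i$-sensitive, it has an obstruction.*

**Proof:** List every violation twice, and let $V$ be generated by $z_\emptyset$ and all the $z_{\{c\}}$. A polymorphism that produced a bad tuple from these generators would witness sensitivity. So $V$ has no bad tuple.

Keep $V$ and the $v_c$ fixed. Consider all choices of tuples $w_c\notin R_c$ for which every $z_{\{c\}}$ lies in $V$. Take one that maximizes the size of
$$\Delta=\{S: z_T\in V\text{ for all }T\subseteq S\}.$$
The full index set is not in $\Delta$. Let $S_0$ be a minimal set outside $\Delta$, so that $|S_0|\ge2$. We show that the violations indexed by $S_0$ form an obstruction.

Suppose not. Then there is an idempotent polymorphism $f$, with arguments indexed by the sets $T\subsetneq S_0$, such that block $c$ of $f((z_T)_T)$ lies outside $R_c$ for each $c\in S_0$. Call this block $w'_c$, and put $w'_c=w_c$ for $c\notin S_0$. Comparing blocks and using idempotence, the tuples $z'_S$ for this new choice satisfy
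$$z'_S=f\big((z_{(S\cap T)\cup(S\setminus S_0)})_{T\subsetneq S_0}\big).$$
If $S\in\Delta\cup\{S_0\}$, every argument on the right lies in $V$, and hence so does $z'_S$. The family $\Delta\cup\{S_0\}$ is closed under subsets, which contradicts the maximality of $\Delta$. □

We reduce from the following problem. It is the case $Q=K$ of the main theorem of [Guruswami and Lee 2018] on $QK$-uniform hypergraphs.

> For all fixed $K,t\ge2$, it is NP-hard to distinguish the following cases for a $K^2$-uniform hypergraph. **Yes:** there is a $K$-colouring in which every edge contains every colour at least $K-1$ times. **No:** every $t$-colouring has a monochromatic edge.

**Theorem 3.** *Suppose that $\mathcal B$ is not $i$-sensitive, and fix $i'\ge i$. There is a $k_0$ such that, unless $NP\subseteq P/poly$, the class $\mathcal C(\mathcal B,i,k_0)$ is not learnable by $\mathcal C(\mathcal B,i',t)$ for any constant $t$, even with membership queries.*

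**Proof:** Fix an obstruction $(R_c,v_c,w_c)$, $c\in[h]$. Let $J'$ be the value of $J$ for depth $i'$, and put
$$K=2hJ',\qquad r=K^2,\qquad b=2K-1,\qquad k_0=\binom{|D|}{2}+h\binom rb+K.$$
Then $hJ'b<r$. In a Yes colouring, each colour occurs at most $K^2-(K-1)^2=b$ times in each edge.

Fix $t\ge2$, and let $H$ be an instance on $[\nu]$ with at least one edge. As in section 3, we build a concept whose labels can be computed without knowing the colouring.

*The hypergraph.* Take $\mathcal G_\nu$ from Lemma A3. It has vertex set $[\nu]\times[tM]$, has no cycle of length at most four, and does not depend on the edges of $H$. Call an edge of $\mathcal G_\nu$ *live* if it projects bijectively onto an edge of $H$.

A Yes colouring of $H$ lifts to one of the live edges. If $H$ is a No instance, every $t$-colouring of $\mathcal G_\nu$ has a monochromatic live edge. To see this, give each vertex of $H$ a colour used on at least $M$ of its copies, take a monochromatic edge of $H$, and apply Lemma A3 to those copies.

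Number the vertices of each edge of $\mathcal G_\nu$ from 1 to $r$. A *switch* is a pair $(e,A)$, where $e$ is an edge and $A$ is a $b$-element subset of $[r]$. It is live if $e$ is live. For a vertex $u$ and an edge $e$, put
$$P_u=\{(e,A): u\in e\text{ and the number of }u\text{ in }e\text{ is not in }A\},$$
$$Q_e=\{(e,A):A\subseteq[r],\ |A|=b\}.$$
Two switches are *compatible* if they lie in a common $P_u$ or a common $Q_e$.

*The examples.* Let $\mathcal T$ be the family of proper subsets of $[h]$. The target predicate has these arguments:

- $Z_a$, for each $a\in D$;
- a block $X_{\sigma,c}$ of the arity of $R_c$, for each switch $\sigma$ and each $c\in[h]$;
- $Y_{\bar\sigma,\bar a}$, for each $h$-tuple $\bar\sigma$ of switches and each $\bar a\in D^{\mathcal T}$.

Their number $n$ is polynomial in $\nu$. We read $Y_{\bar\sigma}$ as the table of an operation $D^{\mathcal T}\to D$.

A set $P$ of switches determines an example $x(P)$. In it $Z_a=a$, and $X_{\sigma,c}$ is $w_c$ if $\sigma\in P$ and $v_c$ otherwise. The table $Y_{\bar\sigma}$ is the projection onto the argument indexed by $\{c:\sigma_c\in P\}$. If that set is all of $[h]$, it is the projection onto the argument indexed by $\emptyset$. Each coordinate of $x(P)$ depends on the membership in $P$ of at most $h$ switches.

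*The frame.* The *guard* of $\bar\sigma$ states that

1. $Y_{\bar\sigma}$ is a polymorphism;
2. $Y_{\bar\sigma}(a,\dots,a)=Z_a$ for every $a\in D$;
3. $Y_{\bar\sigma}((z_T)_{T\in\mathcal T})=(X_{\sigma_1,1},\dots,X_{\sigma_h,h})$.

The first condition is a conjunction of literals of $\mathcal B$, as in the indicator construction of [Jeavons et al. 1997]. The other two are conjunctions of equalities.

The *frame* $F$ contains a literal $q(Z_{a_1},\dots,Z_{a_s})$ for each fact $q(a_1,\dots,a_s)$ of $\mathcal B$. It also contains the guard of every tuple of live switches that includes an incompatible pair. The example $x(P)$ satisfies the guard of $\bar\sigma$ whenever some $\sigma_c$ is outside $P$. So all the $x(P_u)$ and $x(Q_e)$ satisfy $F$.

For any example $x$, let $O_c(x)$ be the set of live switches $\sigma$ with $X_{\sigma,c}\notin R_c$, and put $O(x)=\bigcup_cO_c(x)$.

*Claim 1.* If $x$ satisfies $F$ and its values $Z_a$ are distinct, then the entries of every tuple $\bar\sigma\in O_1(x)\times\dots\times O_h(x)$ are pairwise compatible.

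Otherwise the guard of $\bar\sigma$ holds at $x$. The map $\pi:a\mapsto Z_a$ is an injective endomorphism of a finite structure, and hence an automorphism. So $\pi^{-1}Y_{\bar\sigma}$ is an idempotent polymorphism. Automorphisms preserve each $R_c$ and its complement, so this polymorphism maps $(z_T)_{T\in\mathcal T}$ to a bad tuple. That is impossible for an obstruction.

*The target.* Given a lifted Yes colouring $\chi$, take the following $k_0$ conjunctions. By Lemma 1, each is a determinate clause of depth at most $i$.

- **Type 1.** For each pair of distinct constants $a,a'$: the frame $F$, and $Z_a=Z_{a'}$.
- **Type 2.** For each $A$ and $c$: the frame $F$, and $R_c(X_{(e,A),c})$ for all live $e$.
- **Type 3.** For each colour $\gamma$: the frame $F$, and $R_c(X_{\sigma,c})$ for all $c$ and all live $\sigma\notin\bigcup_{\chi(u)=\gamma}P_u$.

Let $U_H$ consist of the examples covered by a clause of type 1 or 2, together with those that satisfy $F$ and have $O(x)\subseteq P_u$ for some $u$. This set is defined without reference to $\chi$. Membership in it can be decided in polynomial time from $H$ and $\mathcal G_\nu$.

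*Claim 2.* For every lifted Yes colouring, the clauses define $U_H$. They cover every $x(P_u)$, and no $x(Q_e)$ with $e$ live.

If $x$ satisfies $F$ and $O(x)\subseteq P_u$, then the clause of colour $\chi(u)$ covers $x$. So all of $U_H$ is covered, including every $x(P_u)$.

For a live edge $e$ and a colour $\gamma$, some $A$ contains the numbers of all vertices of $e$ with colour $\gamma$. The switch $(e,A)$ then lies in no $P_u$ of that colour. Hence
$$x\text{ is covered by a clause of type 3}\ \Longrightarrow\ Q_e\not\subseteq O(x)\text{ for every live }e.\tag{1}$$
In particular no clause of type 3 covers $x(Q_e)$, and by construction no clause of type 1 or 2 does.

It remains to take an $x$ covered only by clauses of type 3, and to show that $x\in U_H$. Its values $Z_a$ are distinct, and each $O_c(x)$ contains a switch $(e,A)$ for every $A$. Let $E_c$ be the set of edges occurring in $O_c(x)$. If $E_c=\{e\}$, then $O_c(x)=Q_e$, contrary to (1). So $|E_c|\ge2$.

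Let $c\ne c'$. By Claim 1, every switch of $O_c(x)$ is compatible with every switch of $O_{c'}(x)$. So every edge of $E_c$ equals or meets every edge of $E_{c'}$.

Choose distinct $e_1,e_2\in E_c$ and distinct $e'_1,e'_2\in E_{c'}$. In the incidence graph of $\mathcal G_\nu$, join each of the first two to each of the last two by a path of length 0 or 2. That graph has girth at least ten, so these four paths form a tree.

In this tree $e_1$ and $e_2$ are not at distance four, since $e'_1$ and $e'_2$ would both be their midpoint. So they have a common neighbour $u$. An edge not adjacent to $u$ in the tree is at distance at least four from $e_1$ or from $e_2$. Therefore $e'_1$ and $e'_2$ also contain $u$. Two distinct edges share at most one vertex, so varying these choices shows that one vertex $u$ lies in every edge of every $E_c$.

Finally, each $\sigma\in O_c(x)$ is compatible with a switch of $O_{c'}(x)$ on a different edge. The two switches lie in a common $P_{u'}$. The vertex $u'$ belongs to both edges, so $u'=u$. Thus $O(x)\subseteq P_u$, which proves Claim 2.

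*Claim 3.* A determinate clause of depth at most $i'$ that covers $x(P_u)$ for all $u\in e$ also covers $x(Q_e)$.

A feature of the clause reads at most $J'$ coordinates, and these depend on at most $hJ'$ switches. A switch on $e$ lies in $Q_e$, and in $P_u$ for all but $b$ vertices $u\in e$. A switch on another edge lies outside $Q_e$, and in $P_u$ for at most one $u\in e$. Since $hJ'b<r$, some $u\in e$ has $P_u$ agreeing with $Q_e$ on all these switches. The feature holds at $x(P_u)$, and therefore at $x(Q_e)$.

*The reduction.* The set of all examples $x(P_u)$ and $x(Q_e)$, live or not, has polynomial size and is computable from $\nu$ alone. By Lemma A1(a), we can choose an inverse-polynomial $\epsilon$ below the probability of each of them.

Take $\mathcal G_\nu$ as advice. Run the supposed learner for its allotted time with $\delta=1/2$, using $U_H$ for all labels and queries. Accept if the output lies in $\mathcal C(\mathcal B,i',t)$, covers every $x(P_u)$, and covers no $x(Q_e)$ with $e$ live. Determinacy makes this a polynomial-time test.

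By Claim 2, a Yes instance is accepted with probability at least $1/2$. If an output is accepted, colour each $u$ by a clause that covers $x(P_u)$. By Claim 3 no live edge is monochromatic, so $H$ is not a No instance. Lemma A2 completes the proof. □

**Theorem 4.** *Assume $NP\not\subseteq P/poly$. For every finite $\mathcal B$ and every $i$, the following are equivalent.*

1. *$\mathcal B$ is $i$-sensitive.*
2. *For every $k$, $\mathcal C(\mathcal B,i,k)$ is properly learnable.*
3. *For every $k$ there is a $t$ such that $\mathcal C(\mathcal B,i,k)$ is learnable by $\mathcal C(\mathcal B,i,t)$ with membership queries.*

*Condition 1 is decidable from $\mathcal B$ and $i$.*

**Proof:** Theorem 2 shows that 1 implies 2, and clearly 2 implies 3. Theorem 3 shows that 3 implies 1.

The subclauses in the proof of Lemma 1 have length bounded in terms of $i$ and $j$, so $\Gamma$ can be computed. Let $s$ be the number of violations. Lemma 2, applied to two copies of each, shows that a sensitive $\mathcal B$ has a witness of arity $2s+1$. There are finitely many operations of that arity to test. □

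## 6 On the extent of sensitive background knowledge

**Mal'tsev operations.** An operation is *Mal'tsev* if $f(x,y,y)=f(y,y,x)=x$. A Mal'tsev polymorphism detects every violation in its first and last positions, and so gives sensitivity at every depth.

Unary predicates are preserved by the Mal'tsev operation that returns $z$ if $x=y$, and $x$ otherwise. This covers the attribute-value setting of Li and Vitányi. The predicates *plus*, *decrement*, *zero* and *one*, taken modulo a fixed integer, are preserved by $x-y+z$.

**Crosses.** Call $V\subseteq D^2$ a *cross* if it contains $(a,b)$, $(a',b)$ and $(a,b')$, with $a'\ne a$ and $b'\ne b$, and every pair in $V$ has first entry $a$ or second entry $b$.

An invariant cross rules out sensitivity at every depth. Indeed, Lemma 2 applied to the violations $(=,(a,a),(a,a'))$ and $(=,(b,b),(b,b'))$ would give an $f$ with $f(a,a',a)\ne a$ and $f(b,b,b')\ne b$. This $f$ maps the three pairs to a pair outside $V$.

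For example, let *multiply* be given on $\{0,\dots,s\}$, with $s\ge1$. The pairs whose product is zero form an invariant cross. A family tree can contain one too:
$$\begin{array}{lll}father(al,ed).&father(al,flo).&father(ben,gus).\\ mother(cat,ed).&mother(di,flo).&mother(di,gus).\end{array}$$
The couples with a common child are $(al,di)$, $(ben,di)$ and $(al,cat)$. They form a cross, which is invariant because it is defined by a clause. So Theorem 3 applies to these six facts.

**Two constants.** Background knowledge over $\{0,1\}$ is sensitive, at any given depth, exactly when each predicate is the solution set of a system of linear equations modulo 2. In that case $x+y+z$ is a Mal'tsev polymorphism.

Otherwise $x+y+z$ is not a polymorphism. By the classification of [Post 1941], an idempotent Boolean clone without this operation preserves one of the relations $x\le y$, $x\vee y$ and $\neg(x\wedge y)$. Each of them is a cross. The same boundary occurs in the counting dichotomy of [Creignou and Hermann 1996].

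**Beyond Mal'tsev operations.** With more constants, the polymorphisms no longer decide the matter.

**Theorem 5.** *There are sets of facts $\mathcal B_1\subset\mathcal B_2$ over the same twelve constants, with the same polymorphisms, such that $\mathcal B_1$ is sensitive at every depth and $\mathcal B_2$ at none. In particular, $\mathcal B_1$ has no Mal'tsev polymorphism.*

**Proof:** Let $\Sigma=\{1,2\}\times\{0,1\}$, and call the two parts of an element its *level* and its *bit*. Let $D$ consist of the pairs $(a,b)\in\Sigma^2$ with $\mathrm{level}(a)\le\mathrm{level}(b)$. The predicates of $\mathcal B_1$ are $\alpha$, for equal first components, and $\beta$, for equal second components.

Define an operation $g$ on $\Sigma$ with five arguments, $y_0$ and $y_z$ for $z\in\Sigma$. Its value has the level of $y_0$ and the bit
$$\mathrm{bit}(y_0)+1+|\{z\in\Sigma:y_z=z\}|\pmod 2.$$
Applying $g$ to both components gives an idempotent polymorphism of $\mathcal B_1$.

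In a violation of $\alpha$, the first components of $v$ are $(z,z)$ and those of $w$ are $(z',z'')$, with $z'\ne z''$. Position 0 returns $(z',z'')$, and position $z'$ returns two different bits. So both positions detect the violation. The same holds for $\beta$.

All classes of $\alpha$ and $\beta$ have at least two elements, so no determinate literal introduces a variable. Equality is $\alpha\wedge\beta$. Hence, at every depth, each relation of $\Gamma$ is a conjunction of $\alpha$ and $\beta$ literals. A violation of it is detected wherever a violated conjunct is detected. Thus $\mathcal B_1$ is sensitive.

To form $\mathcal B_2$, add the facts of the predicate
$$\gamma(X,Y)\leftarrow\alpha(X,Z),\ \beta(Z,Y).$$
This leaves the polymorphisms unchanged. The predicate fails exactly when the first component of $X$ has level 2 and the second component of $Y$ has level 1.

Let $a_{11},a_{12},a_{22}$ be the constants with the indicated levels and zero bits. If $\mathcal B_2$ were sensitive, Lemma 2 would give an $f$ whose positions 1 and 2 detect, respectively,
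$$(\gamma,(a_{12},a_{11}),(a_{22},a_{11}))\quad\text{and}\quad(\gamma,(a_{22},a_{12}),(a_{22},a_{11})).$$
Then the first component of $f(a_{12},a_{22},a_{12})$ has level 2, and the second component of $f(a_{12},a_{12},a_{11})$ has level 1. So $f$ maps the pairs $(a_{12},a_{12})$, $(a_{22},a_{12})$ and $(a_{12},a_{11})$ of $\gamma$ to a pair outside $\gamma$, a contradiction.

A Mal'tsev polymorphism of $\mathcal B_1$ would also be one of $\mathcal B_2$, so none exists. □

## 7 Further work

Theorem 4 decides whether proper learning is possible for all $k$. It does not locate the first $k$ at which learning becomes hard. For $\mathcal B_0$ this is $k=2$, while the general construction gives a large constant.

The exponent in the running time of Algorithm 1 comes from repeated use of Ramsey's theorem, and we have made no attempt to reduce it. On the negative side, we do not know how fast the number of hypothesis clauses must grow with $n$.

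Theorem 3 uses the unrestricted universal distribution, because $\mathcal G_\nu$ is found by exhaustive search. We have not proved the classification for the polynomial-time version of $\mathbf m$, or for background knowledge whose set of constants grows with the input.

## Appendix

### The universal distribution

The only property of $\mathbf m$ that we use, besides its being an enumerable semimeasure, is that every enumerable semimeasure is at most a constant multiple of it.

**Lemma A1.**

*(a) Let $S_\nu\subseteq D^{n(\nu)}$ be nonempty sets computable from $\nu$. There is a constant $c>0$ such that $\mathbf m_{n(\nu)}(x)\ge\mathbf m(x)\ge c/(\nu^2|S_\nu|)$ for all $x\in S_\nu$.*

*(b) Fix $f:D^L\to D$, and draw $x_1,\dots,x_L$ independently from $\mathbf m_n$. The distribution of $f(x_1,\dots,x_L)$ is at most $O(n^{2L})\,\mathbf m_n$ at every point.*

**Proof:** For (a), give the uniform distribution on $S_\nu$ the weight $1/(2\nu^2)$ and sum over $\nu$. This is an enumerable semimeasure.

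For (b), let $\mu(x)$ be the sum of $\mathbf m(x_1)\cdots\mathbf m(x_L)$ over all strings of the length of $x$ with $f(x_1,\dots,x_L)=x$. This is an enumerable semimeasure, so $\mu=O(\mathbf m)$. The distribution in question is $\mu/\mathbf m(D^n)^L$. Part (a), applied to one constant string of each length, gives $\mathbf m(D^n)=\Omega(n^{-2})$. □

**Lemma A2.** *Suppose that an NP-hard promise problem has a randomized polynomial-time algorithm that may use polynomial advice and may sample from $\mathbf m_n$ for polynomially bounded $n$. Suppose that it accepts each Yes instance with probability at least $1/2$, and never accepts a No instance. Then $NP\subseteq P/poly$.*

**Proof:** We follow [Adleman 1978]. For inputs of length $s$, draw in advance enough random bits, and enough samples for every possible $n$, to make $s+1$ independent runs. A given Yes instance is rejected by all runs with probability at most $2^{-s-1}$. So one choice of bits and samples works for all inputs of length $s$. Add it to the advice. □

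### Hypergraphs without short cycles

A cycle of length $\ell\ge2$ consists of $\ell$ distinct vertices and $\ell$ distinct edges that form a cycle in the incidence graph. The next proof is the deletion argument of [Erdős and Hajnal 1966]. Its use in reductions goes back to [Feder and Vardi 1998].

**Lemma A3.** *Fix $r,t\ge2$. For each $\nu\ge r$ one can compute a number $M$, polynomially bounded in $\nu$, and an $r$-uniform hypergraph $\mathcal G_\nu$ on $[\nu]\times[tM]$ with two properties. It has no cycle of length at most four. For any $r$ disjoint sets of $M$ vertices, some edge has one vertex in each set.*

**Proof:** Put $\Lambda=16rt\nu$ and $M=6(\Lambda(\nu t)^{r-1})^4$. Include each $r$-set independently with probability $\theta=\Lambda M^{1-r}$.

Given $r$ disjoint sets of size $M$, the expected number of edges with one vertex in each is $\Lambda M$. By Chernoff's bound, the number is at most $M$ with probability at most $e^{-\Lambda M/8}=e^{-2rt\nu M}$. There are at most $(r+1)^{t\nu M}\le e^{rt\nu M}$ choices of the sets. So, with probability greater than $1/2$, every choice has more than $M$ such edges.

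The expected number of cycles of length $\ell$ is at most
$$(\nu tM)^{\ell(r-1)}\theta^\ell=(\Lambda(\nu t)^{r-1})^\ell.$$
The sum over $\ell=2,3,4$ is at most $M/2$. So, with probability at least $1/2$, there are at most $M$ short cycles.

Choose a hypergraph for which both events hold, and delete one edge from each short cycle. The result has both properties, so exhaustive search will find such a hypergraph. □
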